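# FIX THE KEYS, LOSE THE MARGIN: MULTI-STEP REASONING WITH CAUSAL EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work models reasoning by a query–key embedding of a partial order and argues that long chains force small margins. When the embedding may depend on the whole order, the claimed margin bound is false. We study *causal* embeddings, in which statements arrive in a worst-case order and receive vectors that are never revised. A conclusion may be reached by a path of at most $r$ confidently scored pairs. For fixed width and fixed $r$, we prove that the best margin at height $h$ is $\exp(-h^{1/r+o(1)})$ in every sufficiently large fixed dimension. This holds for vectors in the unit ball and also under a scale-invariant normalization. In the unit ball of unrestricted dimension, the best margin is $h^{-1/(2r)+o(1)}$. Thus we determine how each additional reasoning step changes the exponent. We also show that orders of width $w$, with any known height bound, have exact causal embeddings of dimension $O(w^3)$.

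## 1 INTRODUCTION

Why should a language model reason in several steps when it could score a premise against a conclusion directly? *Break the Chain, Gain a Margin* (Anonymous, 2026), cited below as [BC], offers a geometric answer. Statements form a partially ordered set (poset), and $u$ supports $v$ when the query of $u$ has positive inner product with the key of $v$. Its Theorem 2 asserts that width $w$ permits dimension $2w$, while height $h$ forces margin $O(\sqrt{m/h})$ in dimension $m$.

The second assertion conflicts with known constructions. As Section 2.1 explains, a chain has constant margin, in the normalization of [BC], in dimension $O(\log^3h)$. Height alone therefore does not give the claimed obstruction.

Those constructions use the final position of each statement in its chain. A decoder with a key–value cache does not have this information: it encodes a statement before reading the statements that follow. We add this restriction to the model and ask how large the margin can be with $r$ reasoning steps. Our contributions are these:

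1. We bound the margin of every causal scheme, for every $r$. In fixed dimension the margin decays like a stretched exponential, even for a single chain.
2. We give constructions with matching exponents for fixed width and fixed $r$, once the dimension exceeds a constant depending on these two parameters.
3. We give exact causal embeddings of dimension $O(w^3)$. The best published on-line chain partition known to us yields $w^{O(\log\log w)}$.

## 2 THEORETICAL BASIS FOR CAUSAL REASONING

Throughout, posets have width at most $w$ and height at most $h\ge2$. By Dilworth's theorem they have at most $n:=wh$ statements. Logarithms are in base 2, and constants in theorems are universal.

### 2.1 Language Models as Causal Graph Embedding

For queries and keys in $\mathbb R^m$, write $A(u,v)=\langle \mathrm q(u),\mathrm k(v)\rangle$. The *canonical margin* of [BC, Appendix B] is the least score of an edge after $\|A\|_F^2$ has been scaled to equal the number of edges.

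Suppose first that a chain is known in advance. Its triangular adjacency matrix is within $1/4$, entrywise, of a matrix of rank $O(\log^3h)$ (Alon et al., 2013). Indeed, dyadic intervals factor it into vectors of squared norm $O(\log h)$, and a random projection reduces the dimension. Subtracting $1/2$ from every entry gives canonical margin above $1/5$. This contradicts part 2 of Theorem 2 in [BC]. The proof there treats the matrix in its equation (17) as orthogonal, but its nonconstant columns have positive inner products.

We now remove the advance knowledge.

**Definition 1.** A *presentation* reveals a poset one statement at a time, together with the relations between that statement and the earlier ones. It may stop at any time. A **causal scheme** is a deterministic rule that knows $w$ and $h$ and permanently assigns $\mathrm q(v),\mathrm k(v)\in\mathbb R^m$ when $v$ arrives.

**Definition 2.** Scores are **$r$-step correct at threshold $\theta>0$** if

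- $A(u,v)\le0$ whenever $u\not\le v$, and
- whenever $u<v$, some directed path from $u$ to $v$ has at most $r$ steps, each with score at least $\theta$.

A scheme has **margin** $\gamma$ if, on every presentation, its vectors lie in the unit ball and it is $r$-step correct at threshold $\gamma$. It has **relative margin** $\gamma$ if, on every presentation, it is $r$-step correct at a positive threshold of at least $\gamma\max_{u,v}|A(u,v)|$, with no restriction on norms. The suprema of these margins in dimension $m$ are $\gamma_r(m)$ and $\bar\gamma_r(m)$, taken to be zero if no scheme exists.

Clearly $\gamma_r(m)\le\bar\gamma_r(m)\le1$. After canonical scaling, the largest absolute score lies in $[1/n,n]$. The relative and canonical normalizations therefore differ by a factor of at most $n$.

#### 2.1.1 When Does a Causal Embedding Exist?

The dimension bound in [BC] starts from a partition into $w$ chains, which cannot always be found on-line. Let $W=W(w)$ be the least number of chains that suffices when each statement must be assigned to a chain on arrival. Then $W(1)=1$, and Bosek & Krawczyk (2021) prove $W\le w^{O(\log\log w)}$. Our first result needs no such partition. Its proof is in Appendix B.

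**Theorem 1.** *For all $w$ and $h$, there is a causal scheme of dimension $\frac43w(w+1)(w+2)$ such that $A(u,v)>0$ if and only if $u\le v$.*

Height thus does not obstruct existence. Its effect is on the margin.

### 2.2 How Much Does Each Reasoning Step Help?

**Theorem 2 (limits).** *For all $w,r,m\ge1$ and $h\ge2$:*

1. $\displaystyle \log\frac1{\gamma_r(m)}\ge\frac{n^{1/r}}{8m}-6.$
2. $\gamma_r(m)\le8\sqrt{\log n}\;n^{-1/(2r)}$, *and* $\gamma_1(m)\le4/\sqrt n$.
3. *If $h\ge8m$, then* $\displaystyle \log\frac{6m}{\bar\gamma_r(m)}\ge\frac1{4m^2}\Big(\frac n{32m}\Big)^{1/r}.$

**Theorem 3 (constructions).** *For all $w,r\ge1$ and $h\ge2$:*

1. *If $m\ge54rW^2$, then*
$$\log\frac1{\gamma_r(m)}=O\Big(r\Big(1+\frac{rW^2n^{1/r}}m\Big)\log n\Big).$$
2. *With $\Delta=r\lceil n^{1/r}\rceil+W$, margin $\Omega(\Delta^{-1/2})$ is attained in dimension $O(\Delta\log n)$.*

*In both constructions, every positive score is at least the stated margin.*

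The proofs are in Appendices C and D. Comparing the two theorems gives the following.

**Corollary 1.** *Fix $w$ and $r$, and let $h\to\infty$.*

1. *For each fixed $m\ge54rW^2$, both $\gamma_r(m)$ and $\bar\gamma_r(m)$ equal $\exp(-h^{1/r+o(1)})$.*
2. *$\sup_m\gamma_r(m)=h^{-1/(2r)+o(1)}$, and $\sup_m\gamma_1(m)=\Theta(h^{-1/2})$.*
3. *For each fixed $a\ge1$, the least $m$ with $\gamma_r(m)\ge h^{-a}$ is $h^{1/r+o(1)}$.*

The rate $h^{-1/2}$ proposed in [BC] is therefore the true rate for one causal step with unit-ball vectors of unrestricted dimension. The table summarizes the unit-ball margins for a single chain.

| Setting | Large fixed dimension | Unrestricted dimension |
|---|---|---|
| Order known in advance, one step | $\Omega(1/h)$ | $\Omega(1/\log h)$ |
| Causal, one step | $\exp(-h^{1+o(1)})$ | $\Theta(h^{-1/2})$ |
| Causal, $r$ steps | $\exp(-h^{1/r+o(1)})$ | $h^{-1/(2r)+o(1)}$ |

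The theorems also allow $r$ to grow. At fixed width, polylogarithmic dimension together with inverse-polynomial unit-ball margin requires $\Omega(\log h/\log\log h)$ steps. By part 2 of Theorem 3, this order of steps suffices.

## 3 A FRAMEWORK OF CAUSAL LINKS

Both constructions in Theorem 3 select a sparse set of true relations, called *links*, and then encode them. Each link is chosen, or *owned*, by its later endpoint.

Consider at most $B^r$ statements, partitioned on-line into chains. For $0\le\ell\le r$, cut the arrival sequence into consecutive *level-$\ell$ blocks* of $B^\ell$ statements. A block of positive level has at most $B$ children.

For each $\ell\ge1$, an arriving statement $v$ inspects every child $X$ of its level-$\ell$ block that precedes its own child. For every chain $C$, it creates two *level-$\ell$ links*, whenever their endpoints exist:

- a link to $v$ from the largest element of $X\cap C$ below $v$;
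- a link from $v$ to the smallest element of $X\cap C$ above $v$.

**Lemma 1.** *If $u<v$ lie in a common level-$\ell$ block, a path of at most $\ell$ links leads from $u$ to $v$.*

*Proof.* Use induction on $\ell$. Level zero is vacuous, and the induction hypothesis covers pairs in one child. Otherwise, by symmetry, suppose that $v$ arrived later. Let $X$ and $C$ be the child and chain containing $u$. Then $v$ owns a link $(p,v)$ with $p\in X\cap C$ and $u\le p$. At most $\ell-1$ links lead from $u$ to $p$. ∎

The main difficulty is to encode these links in a dimension far below their number per statement. Appendix D does this by also accepting certain other true relations. The enlarged relation is a disjoint union of three events, each of which has a polynomial test of degree at most two.

## 4 CONCLUSION

For causal embeddings of bounded width, we determined the exponent with which margin depends on height, for every fixed number of steps. Logarithmic gaps remain, as do the optimal dependence on width and the optimal dependence on $m$ for relative margin.

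The lower bounds need an unfavorable arrival order: a chain presented in increasing order can use a static embedding. They also assume that reasoning follows scores between stored statements without re-encoding them. We make no empirical claim about trained models.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been checked by a proof assistant.

## A RELATED WORK

**Embeddings of Relations:** Bhattacharjee & Dasgupta (2019), You et al. (2025), and Gokhale et al. (2026) embed graphs that are known in advance. You et al. obtain dimension roughly $\Delta\log n$ for neighborhoods of size $\Delta$. Appendix D.2 uses a uniform version of this fact, proved by the standard compressed-sensing argument of Candès et al. (2006). The quadratic test for interval membership in Appendix D.1 also appears in Gokhale et al.

**Persistent Labels and Shortcuts:** Cohen et al. (2002) show that ancestry labels in a growing tree need linearly many bits if they cannot be revised. This is the closest precedent for our case $r=1$. We know of no earlier bounds for $r\ge2$ in our model. Our links form a transitive-closure spanner (Bhattacharyya et al., 2012), with blocks in the style of Bentley & Saxe (1980). Spanner size bounds do not imply Theorem 2, because a low-dimensional embedding can accept a dense graph.

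**On-line Learning:** The bisection adversary goes back to Littlestone (1988). Indexing predictors by their mistake times is due to Ben-David et al. (2009). Alon et al. (2021) use such covers to analyze random sampling against adaptive inputs.

**On-line Chain Partitions:** The layers and lists of antichains in Appendix B follow Bosek et al. (2018). They also use counts along antichains, and the oldest antichain in an interval, to bound the length of ladders. We turn this structure into linear separators.

## B PROOF OF THEOREM 1

**Reduction to down-sets.** Suppose that we can causally assign $\phi(x)\in\mathbb R^d$ so that, at all times, each down-set has a linear functional that is positive on it and negative on all other present statements.

When $v$ arrives, choose $f_v$ that is at least $1$ on $\{\phi(u):u\le v\}$ and at most $-1$ on the remaining features. Choose $g_v$ likewise for $\{u:u\ge v\}$, whose complement is a down-set. Put
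$$\mathrm q(v)=(\phi(v),\alpha_vg_v),\qquad \mathrm k(v)=(\alpha_vf_v,\phi(v)).$$
Then $A(u,v)=\alpha_vf_v(\phi(u))+\alpha_ug_u(\phi(v))$. Take $\alpha_v>0$ larger than $\alpha_u(|f_u(\phi(v))|+|g_u(\phi(v))|)$ for all earlier $u$. For distinct statements, the later one determines the sign, and does so correctly. Diagonal scores are positive. It remains to construct $\phi$ with $d=\frac23w(w+1)(w+2)$.

**Layers.** Maintain sets $V_w\supseteq\dots\supseteq V_0=\emptyset$. Every statement enters $V_w$. A statement that enters $V_j$ also enters $V_{j-1}$ if the width of $V_{j-1}$ remains at most $j-1$. Its *layer* is the least $j$ for which it enters $V_j$. Thus $V_j$ has width at most $j$, and a statement of layer $j$ belongs, on arrival, to a $j$-element antichain of $V_j$. Different layers will use disjoint coordinates, so fix $j$.

For $j$-element antichains of $V_j$, write $Y\sqsubseteq Z$ if each element of $Y$ is at or below an element of $Z$. Given any partition of the current $V_j$ into $j$ chains, each such antichain has one element in each chain, and $\sqsubseteq$ is the coordinatewise order. Coordinatewise maxima and minima, written $\vee$ and $\wedge$, are again antichains. In particular, $Y\sqsubseteq Z$ gives a bijection $\pi:Y\to Z$ with $y\le\pi(y)$.

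**A list of antichains.** Maintain a $\sqsubseteq$-increasing list with one antichain $Y_x\ni x$ for each statement $x$ of layer $j$. When $x$ arrives, take a $j$-element antichain $Y\ni x$ in $V_j$. In the coordinate containing $x$, an initial segment of the list is below $x$ and the rest is above $x$. Let $Y^-$ and $Y^+$ be the neighbors at this division. Insert between them
$$Y_x=(Y\vee Y^-)\wedge Y^+,$$
omitting an operation if its neighbor is absent. This antichain contains $x$ and keeps the list increasing.

Give $Y_x$ two labelings by $\{1,\dots,j\}$. Copy its *lower labeling* from the lower labeling of $Y^-$ through a bijection as above. Copy its *upper labeling* from the upper labeling of $Y^+$. If a neighbor is absent, choose that labeling arbitrarily. By repeated bisection of $(0,2^n)$, also give $Y_x$ an integer position $\tau(x)$ that respects the list order.

**Zones.** Fix a down-set $I$. For each bijection above, $\pi^{-1}(I\cap Z)\subseteq I\cap Y$. Hence $|I\cap Y|$ is nonincreasing along the list, and $\pi$ preserves membership in $I$ when the two counts agree. The list splits into at most $j+1$ stretches of constant count.

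Let $Z$ be the oldest antichain in a stretch. If $Y$ precedes $Z$ in that stretch, the upper neighbor of $Y$ at insertion lies between $Y$ and $Z$, possibly equal to $Z$. By induction on insertion time, $I\cap Y$ and $I\cap Z$ have the same upper labels. Symmetrically, antichains after $Z$ agree with $Z$ on lower labels.

The list therefore splits into $2j+2$ consecutive zones, some possibly empty, with the following property. Let $\lambda_s(x)$ be the upper label of $x$ in $Y_x$ for odd $s$, and its lower label for even $s$. There are maps $\sigma_s:\{1,\dots,j\}\to\{\pm1\}$ such that, when $Y_x$ is in zone $s$, we have $x\in I$ exactly if $\sigma_s(\lambda_s(x))=1$.

**Features.** With $e_1,\dots,e_j$ the standard basis, define
$$\phi(x)=\big(16^{s\tau(x)}e_{\lambda_s(x)}\big)_{s=1}^{2j+2}.$$
This does not depend on $I$. Choose $t_1\le\dots\le t_{2j+1}$ in $\mathbb Z+\frac12$ separating the zones. The sum
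$$\sum_s\sigma_s(\lambda_s(x))\,16^{s\tau(x)-t_1-\dots-t_{s-1}}$$
is a linear functional of $\phi(x)$. The exponent of term $s+1$ minus that of term $s$ is $\tau(x)-t_s$. So in zone $s$, the absolute value of term $s'$ is at most $4^{-|s-s'|}$ times that of term $s$. Since $2\sum_{i\ge1}4^{-i}<1$, the sum has the required sign.

Finally, $\sum_{j\le w}j(2j+2)=\frac23w(w+1)(w+2)$. ∎

## C PROOF OF THEOREM 2

### C.1 A Random Presentation

The following *game* presents $\max(1,w-1)$ mutually incomparable chains of $h-1$ statements each. A new statement is placed above all earlier *low* statements of its chain and below all earlier *high* ones. After it receives its vectors, a fair coin declares it low or high.

Finally, present $z$ above all low statements. If $w=1$, place $z$ below the high statements. Otherwise make it incomparable with them. The width is at most $w$, the height is at most $h$, and the number $T$ of coins satisfies $n/4\le T<n$.

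If $v$ is low or $v=z$, then every game statement strictly below $v$ is low and arrived before $v$. We allow the game to follow a fixed earlier presentation whose statements lie below all game statements.

A *predictor* decides whether to flag each of the $T$ statements, using only the preceding coins. In particular, it may use the statement's vectors. It *tracks* $v$ if, among game statements $u$ that arrived before $v$, it flags all those with $A(u,v)\ge\theta$ and none with $A(u,v)\le0$.

**Lemma 2.** *Suppose that the scores are $r$-step correct at threshold $\theta$ in every outcome. Let $\mathcal F$ be a nonempty family of predictors with $\log|\mathcal F|+3\le(n/8)^{1/r}$. Then, in some outcome, some game statement is tracked by no member of $\mathcal F$.*

*Proof.* Put $D=\lceil\log|\mathcal F|\rceil+2$. Flags are chosen before the corresponding coins. So a given predictor has probability at most $2^{-D}$ of flagging at least $D$ statements with the first $D$ all low. This happens for some predictor with probability at most $1/4$. With probability at least $1/2$, at least $T/2$ statements are low. Fix an outcome in which the second event occurs and the first does not.

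Suppose that every statement is tracked. Let $v$ be low or equal to $z$. Before $v$ arrives, its predictor flags only statements below $v$. These are all low, so there are at most $D-1$ of them. Hence at most $D-1$ other game statements $u$ have $A(u,v)\ge\theta$.

A path of positive scores from a low statement to $z$ is increasing, so it contains only low statements and $z$. Counting backwards from $z$ gives
$$n/8\le T/2\le\sum_{i=1}^r(D-1)^i<D^r.$$
This contradicts $D<\log|\mathcal F|+3\le(n/8)^{1/r}$. ∎

The lemma does not use inner products. If scores are any fixed function of two permanent $b$-bit labels, one predictor per label shows that $b>(n/8)^{1/r}-3$.

### C.2 Vectors in the Unit Ball

Consider a scheme of margin $\gamma$, and take $\theta=\gamma$.

**Part 1.** The unit ball has a $\gamma/3$-net of size at most $(7/\gamma)^m$. For each net point $y$, use the predictor that flags $u$ when $\langle\mathrm q(u),y\rangle\ge\gamma/2$. A net point nearest to $\mathrm k(v)$ tracks $v$. Lemma 2 gives
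$$m\log(7/\gamma)+3>(n/8)^{1/r}\ge n^{1/r}/8,$$
which implies part 1.

**Part 2.** For each set $E$ of at most $4/\gamma^2$ times, define a predictor with state $y$, initially zero. Its tentative decision is to flag $u$ if $\langle\mathrm q(u),y\rangle>\gamma/2$. At times in $E$ it reverses this decision and updates $y$. The update adds $\frac\gamma2\mathrm q(u)$ if the final decision is to flag, and subtracts it otherwise.

Given an outcome and a statement $v$, build $E$ successively from the times before $v$ at which the tentative decision violates tracking. Each update decreases $\|y-\mathrm k(v)\|^2$ by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. This quantity starts at no more than $1$, so $|E|\le4/\gamma^2$.

Every statement is thus tracked by a family of at most $n^{4/\gamma^2}$ predictors. Lemma 2 gives $7\gamma^{-2}\log n>n^{1/r}/8$, proving the first bound.

For $r=1$, let $\xi_u=1$ for low statements and $\xi_u=-1$ for high ones. The vectors $\xi_u\mathrm q(u)$ are martingale differences of norm at most $1$. Therefore
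$$\gamma T/2\le\mathbb E\Big\langle\sum_u\xi_u\mathrm q(u),\mathrm k(z)\Big\rangle\le\mathbb E\Big\|\sum_u\xi_u\mathrm q(u)\Big\|\le\sqrt T,$$
and $\gamma\le4/\sqrt n$.

### C.3 Unrestricted Vectors

Without a norm bound, no net can be fixed in advance. We build one from scores already observed, and show that escaping it uses up a dimension.

Consider a scheme of relative margin $\gamma$. First present $a<b$, and place all later statements above $b$. Every positive path from $a$ to $b$ uses the pair $(a,b)$. Thus, at all later times,
$$0<A(a,b)\le\max|A|\le A(a,b)/\gamma.$$
Multiply all scores by $\gamma/A(a,b)$. Now $|A|\le1$, and the scores are always $r$-step correct at threshold $\theta=\gamma^2$.

Put $\delta=\theta/6$ and $h'=\lfloor(h-2)/(m+1)\rfloor\ge h/(4m)\ge2$. There is room for $m+1$ games of height $h'$, each entirely above the preceding ones. Suppose for contradiction that
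$$3+m(m+1)\log(2m/\delta)\le(wh'/8)^{1/r}.\tag{1}$$
We choose outcomes so that, after $s$ games, some $s\times s$ submatrix $M=A(I,J)$ has $|\det M|\ge\delta^s$. The empty matrix serves for $s=0$.

Given $M$ with $s\le m$, define
$$x_u=A(u,J)M^{-1},\qquad y_v=A(I,v)\in[-1,1]^s,\qquad R(u,v)=A(u,v)-x_uy_v.$$
The row $x_u$ is known when $u$ arrives. By Cramer's rule, $\|x_u\|_1\le s\cdot s!/\delta^s\le m(m/\delta)^m$.

Cover $[-1,1]^s$ to coordinatewise accuracy $(\delta/m)^{m+1}$ by at most $(2m/\delta)^{m(m+1)}$ grid points. For each grid point $y$, flag $u$ when $x_uy\ge\theta/2$. If $y$ is nearest to $y_v$ and $|R(u,v)|\le\delta$ for all $u$, then
$$|x_uy-A(u,v)|\le2\delta=\theta/3,$$
so this predictor tracks $v$.

By (1) and Lemma 2, some outcome of the next game therefore has a pair with $|R(u,v)|>\delta$. Bordering $M$ by row $u$ and column $v$ multiplies its determinant by $R(u,v)$. This completes the induction.

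After $m+1$ games we have a nonsingular minor of order $m+1$, although $A$ has rank at most $m$. Hence (1) is false. Its left side is at most $4m^2\log(6m/\gamma)$, and its right side is at least $(n/(32m))^{1/r}$. Part 3 follows. ∎

## D PROOF OF THEOREM 3

Run an on-line partition into $W$ chains. At most $n$ chains are used, so we may assume $W\le n$. Name statements by their arrival times, and put $B=\lceil n^{1/r}\rceil$.

### D.1 Low Dimension

**Lemma 3.** *Fix chains $C,C'$, possibly equal. Suppose that statements of $C\cup C'$ arrive in $p$ consecutive, possibly empty batches $X_1,\dots,X_p$, with each statement's batch known on arrival. One can causally assign integer vectors in dimension $54$, with entries bounded by $n^{O(p)}$, whose score $G(u,v)$ has the following properties for $u\in C\cap X_i$ and $v\in C'\cap X_j$:*

1. *$G(u,v)=0$ exactly when $i=j$.*
2. *$G(u,v)>0$ implies $u<v$.*
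3. *$G(u,v)>0$ if $i<j$ and $u$ is the largest element of $C\cap X_i$ below $v$. The same holds if $j<i$ and $v$ is the smallest element of $C'\cap X_j$ above $u$.*

*Proof.* Define $\prec$ on $C\cup C'$ by keeping the order within each chain. If $C\ne C'$, then for $u\in C$ and $v\in C'$ put $u\prec v$ when $u<v$, and $v\prec u$ otherwise. A directed triangle would have two vertices in one chain and would contradict transitivity of $<$. So $\prec$ is a linear order.

**Strings.** For $x\in X_j$ and $l<j$, define:

- $c_l(x)$, one plus the number of elements of $X_1\cup\dots\cup X_l$ that precede $x$ in $\prec$;
- $a_l(x)$, the last element of $C\cap X_l$ that precedes $x$ in $\prec$;
- $b_l(x)$, the first element of $C'\cap X_l$ that follows $x$ in $\prec$.

Use $n+1$ for a missing element. All these numbers are known when $x$ arrives, and $c_l(x)$ determines $a_l(x)$ and $b_l(x)$. Form the strings
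$$c(x)=(c_1,\dots,c_{j-1}),\quad a(x)=(a_1,c_1,\dots,a_{j-1},c_{j-1}),\quad b(x)=(b_1,c_1,\dots,b_{j-1},c_{j-1}).$$
Consider three events, where a dot denotes appending a symbol:

- $E_0$: the strings $c(u),c(v)$ differ at a common position, and $c(u)$ is smaller at the first such position.
- $E_1$: $a(u)\cdot u$ is a prefix of $a(v)$.
- $E_2$: $b(v)\cdot v$ is a prefix of $b(u)$.

Event $E_1$ forces $i<j$ and makes $c(u)$ a prefix of $c(v)$. Event $E_2$ forces $j<i$ and makes $c(v)$ a prefix of $c(u)$. Hence the three events are mutually exclusive.

Each event implies $u\prec v$, and so $u<v$. Under $E_0$, an element of an earlier batch lies between them. Under $E_1$ we have $u=a_i(v)$, and under $E_2$ we have $v=b_j(u)$.

Now take a pair as in property 3 with $i<j$. Then $u=a_i(v)$, and $c_l(u)\le c_l(v)$ for all $l<i$. If any inequality is strict, $E_0$ holds. Otherwise the entries $a_l$ also agree, and $E_1$ holds. The case $j<i$ gives $E_0$ or $E_2$ in the same way.

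**Polynomial tests.** Read strings as integers with $2p$ digits in base $n+2$. Let $\sigma^-$ and $\sigma^+$ be the values obtained by padding $\sigma$ on the right with $0$ and with $n+1$, respectively. Then $E_0$ is equivalent to $c(u)^+<c(v)^-$. Since all unpadded digits are nonzero, $\sigma$ is a prefix of $\tau$ exactly when $\sigma^-\le\tau^-\le\sigma^+$. Set
$$P(\sigma,\tau)=\big(2(\tau^--\sigma^-)+1\big)\big(2(\sigma^+-\tau^-)+1\big),$$
$$g_0=2\big(c(v)^--c(u)^+\big)-1,\qquad g_1=P(a(u)\cdot u,\,a(v)),\qquad g_2=P(b(v)\cdot v,\,b(u)).$$
Each $g_t$ is an odd integer and is positive exactly on $E_t$. At most one is positive, so their product is positive exactly on $E_0\cup E_1\cup E_2$. Therefore
$$G(u,v)=(i-j)^2g_0g_1g_2$$
has properties 1–3. Its four factors are inner products of causal integer vectors in dimensions $3,2,3,3$. Their tensor product has dimension $54$ and entries bounded by $n^{O(p)}$. ∎

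**One level.** Use the blocks and links of Section 3, and put $g=\min\{B,\lfloor m/(54rW^2)\rfloor\}$. Divide the children of each level-$\ell$ block into $g$ consecutive groups of at most $\lceil B/g\rceil$ children.

Apply Lemma 3 to each group and each ordered pair $(C,C')$ of chains. Each child in the group is one batch. All later children of the same parent together form a final batch. Statements in earlier children receive zero vectors, as do queries outside $C$ and keys outside $C'$. The number of batches is at most
$$p:=\lceil B/g\rceil+1=O(1+rW^2n^{1/r}/m).$$

Concatenate the vectors over groups and chain pairs. All level-$\ell$ blocks reuse the same $54W^2g$ coordinates. Call the resulting integer score $H_\ell$.

Suppose that $u,v$ lie in one level-$\ell$ block. If they lie in the same child, then $H_\ell(u,v)=0$. Otherwise exactly one summand is nonzero, namely the one for their chains and for the group containing the earlier statement. In this case $H_\ell(u,v)$ is nonzero, is positive only if $u<v$, and is positive on every level-$\ell$ link.

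For pairs in different level-$\ell$ blocks the sign is uncontrolled. For all pairs, however, $|H_\ell|\le K$ for a fixed integer $K=n^{O(p)}$.

**All levels.** Set
$$A=\sum_{\ell=1}^r(K+1)^{\ell-1}H_\ell.$$
For $u\ne v$, let $\ell$ be their lowest common level. Higher terms vanish, and lower terms have total absolute value at most $(K+1)^{\ell-1}-1$. So $A(u,v)$ has the sign of $H_\ell(u,v)$. Only true relations have positive scores, and every link has a positive score.

The dimension is $54rW^2g\le m$. Positive scores are at least $1$, and all vector norms have a common bound $n^{O(rp)}$ that is known in advance. Divide every vector by that bound. Lemma 1 now gives $r$-step margin $n^{-O(rp)}$, proving part 1.

### D.2 High Dimension

**Links.** Cut each chain, in arrival order, into pieces of $B^{r-1}$ statements. There are at most $B+W$ pieces. Within each piece, use the links of Section 3 with $r-1$ levels. In addition, link each arriving $v$ from its largest predecessor and to its smallest successor in every piece, as that piece currently stands.

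Suppose that $u<v$ and that $v$ is the later statement. Then $v$ owns a link from some $u'\ge u$ in the piece containing $u$. Lemma 1 joins $u$ to $u'$ in at most $r-1$ links. The other case is symmetric, so $r$ links always suffice.

Let $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ be the sets of other endpoints of the incoming and outgoing links owned by $v$. Both are known on arrival and have size at most $rB+W=\Delta$.

**Encoding sparse sets.** We use the following form of the restricted isometry theorem (Baraniuk et al., 2008). For all $s\ge1$ and $n\ge2$, there is a matrix $\Phi\in\mathbb R^{d\times n}$, with $d=O(s\log n)$, such that $\frac12\|x\|\le\|\Phi x\|\le2\|x\|$ whenever $x$ has at most $s$ nonzero entries. Fix such a matrix for $s=1025\Delta$.

Let $|S|\le\Delta$ and $x\in\mathbb R^n$. Sort the coordinates outside $S$ by decreasing magnitude, and group them into sets $T_1,T_2,\dots$ of size $t=1024\Delta$, the last possibly smaller. Then $\sum_{i\ge2}\|x_{T_i}\|\le\|x\|_1/\sqrt t$, so
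$$\langle\mathbf 1_S,x\rangle\le\sqrt\Delta\,\|x_{S\cup T_1}\|\le2\sqrt\Delta\Big(\|\Phi x\|+\frac{2\|x\|_1}{\sqrt t}\Big)=2\sqrt\Delta\,\|\Phi x\|+\frac{\|x\|_1}8.$$
The right side is the support function of the compact convex set
$$\{\Phi^Ty+e:\ \|y\|\le2\sqrt\Delta,\ \|e\|_\infty\le1/8\}.$$
This set therefore contains $\mathbf 1_S$. Choose a corresponding vector $y_S$.

**Vectors.** With $\Phi_u$ denoting column $u$, put
$$\mathrm q(u)=\big(\Delta^{1/4}\Phi_u,\ \Delta^{-1/4}y_{\mathrm{Out}(u)},\ 1\big),\qquad \mathrm k(v)=\big(\Delta^{-1/4}y_{\mathrm{In}(v)},\ \Delta^{1/4}\Phi_v,\ -\tfrac12\big).$$
The score is within $1/4$ of $\mathbf 1[(u,v)\text{ is a link}]-\frac12$, and both norms are at most $3\Delta^{1/4}$. Dividing by this bound gives margin $1/(36\sqrt\Delta)$ in dimension $2d+1=O(\Delta\log n)$. This proves part 2. ∎
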